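\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\rp}{\operatorname{rank}_+}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Phase Transitions in the Nonnegative Rank of the Truncated SVD with Random Nonnegative or Mixed Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data with a positive leading singular vector, the rank-$k$ truncated singular value decomposition $X_k$ solves semi-nonnegative matrix factorization (semi-NMF) to global optimality. It also solves nonnegative matrix factorization (NMF) if its nonnegative rank is $k$, but nonnegativity of $X_k$ guarantees this only for $k\le2$. We study growing $k$ for an $m\times n$ matrix with independent $N(\mu,\sigma^2)$ entries, $\mu>0$ and $m\le n$ comparable. Let $k_c=(\mu/\sigma)\sqrt{mn}/(\sqrt m+\sqrt n)$. We prove two sharp phase transitions. The nonnegative rank of $X_k$ equals $k$ up to $k_c/\log n$ and no further, and below this threshold a non-iterative algorithm returns a globally optimal NMF. The nonnegative rank then stays $O(k)$ up to $k_c$, where it jumps from $n^{1/2+o(1)}$ to at least $n^{3/4-o(1)}$. For $k_c\log n\ll k\ll n/\log n$ it is $(1-o(1))m$, although all entries of $X_k$ are positive and nearly equal. The proofs apply to random low-rank matrices at other scales as well. They give positive $n\times n$ matrices of rank $O(\log^3n)$ and nonnegative rank at least $(1-\varepsilon)n$, and show that a random polytope with $n$ vertices in dimension $\log^3n\ll d\ll n$ has extension complexity $(1-o(1))n$.
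\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix by a sum of $k$ nonnegative rank-one matrices. Since the terms cannot cancel, they can often be read as parts of the data \cite{lee}. The price of this constraint is measured against the truncated singular value decomposition (SVD) $X_k$, the best unconstrained approximation of rank $k$.

Semi-NMF \cite{ding} constrains only the coefficient matrix, and often pays no price at all. Gillis and Kumar \cite{gk} proved that it attains $X_k$ whenever the row space of $X_k$ contains a positive vector. Lu \cite{lu} proposed a geometric construction of semi-NMF factors from $X_k$. (For mixed signs some condition is necessary, as $X=(1,\,-1)$ with $k=1$ shows.) Lu notes that this analytic solution is also an NMF when it is nonnegative and $k\le2$, and reports experiments in which computed NMFs fall behind it at larger ranks.

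This leaves open how far the analytic solution remains an NMF on typical data, and how many nonnegative terms are needed to express it afterwards. Both questions concern the nonnegative rank $\rp(X_k)$. For Gaussian data with positive mean and $k=o(n/\log n)$ we prove that, with probability tending to one,
\[
\rp(X_k)\quad
\begin{cases}
=k, & k\le(1-\varepsilon)k_c/\log n,\\
\in(k,\,C_\varepsilon k], & (1+\varepsilon)k_c/\log n\le k\le(1-\varepsilon)k_c,\\
\ge c_\varepsilon\sqrt{kn/\log n}, & k\ge(1+\varepsilon)k_c,\\
\ge(1-\varepsilon)m, & k\ge C_\varepsilon k_c\log n.
\end{cases}
\]
The critical rank $k_c$ is, to leading order, the rank at which the singular values $s_2,\dots,s_k$ add up to $s_1$. Theorem~\ref{thm:main} is the precise statement.

On the algorithmic side, it is classical that a nonnegative matrix of rank at most two has the same nonnegative rank \cite{cr}. Deciding whether the two ranks agree is NP-hard in general \cite{vavasis}, and so is finding a best rank-two NMF \cite{vandaele}. Efficient algorithms for growing rank have relied on structure such as separability \cite{arora}. The idea of moving the SVD factors into the orthant by a linear map appears in \cite{vavasis}. It underlies the recent heuristic of Lu et al.\ \cite{enmf}, who observe that it reaches the unconstrained optimum on dense synthetic data. Our first threshold is the exact limit of all such methods in the Gaussian model.

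Nonnegative rank has also been studied through extension complexity, following Yannakakis \cite{yan}. Counting parameters gives lower bounds of order $\sqrt{nd}$ for generic $d$-dimensional polytopes with $n\gg d$ vertices \cite{padrol}. Kwan, Sauermann and Zhao \cite{ksz} showed that $\sqrt n$ is the true order for $n$ random points on a sphere of fixed dimension. Addressing a question of Hrube\v s \cite{hrubes}, they also constructed $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$. Corollary~\ref{cor} improves this separation to $O(\log^3n)$ against $(1-\varepsilon)n$, and shows that their square-root law fails already in polylogarithmic dimension.

Our proofs rest on three devices: a one-step correction of a regular simplex that also controls its dual, a concentration argument showing that a factorization beyond $k_c$ must encode much of the data, and a sparse rounding of nonnegative factors in operator norm. Several ingredients are borrowed. The $O(k)$ bound is a direct application of Ben-Tal and Nemirovski \cite{btn}. Discretizing and counting factorizations goes back to Rothvo\ss{} \cite{rothvoss} and to Litvak, Rudelson and Tomczak-Jaegermann \cite{lrt}. The rounding is a form of Maurey's empirical method \cite{pisier}. The constant in Lemma~\ref{lem:width} is the one known from the negative perceptron \cite{mzz}.

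Section 2 contains the model, the results and their proofs. Section 3 states the algorithm, Section 4 gives examples, and Section 5 concludes.

\section{Problem Formulation and Main Results}

Let $X\in\R^{m\times n}$ have independent $N(\mu,\sigma^2)$ entries. We let $n\to\infty$ with $m\le n$ and $m/n\to\gamma\in(0,1]$; the case $m>n$ follows by transposition. The ratio $\nu=\mu/\sigma$ may depend on $n$, subject to $\nu_0\le\nu\le\log n$ for a constant $\nu_0>0$. Logarithms are natural, and \emph{whp} means with probability tending to one. For fixed $\nu$ the input has mixed signs, while for $\nu\ge3\sqrt{\log n}$ it is nonnegative whp.

Write $X=\sum_as_au_av_a^T$ for the SVD, and put
\[
X_k=\sum_{a\le k}s_au_av_a^T,\qquad k_c=\frac{\nu\sqrt{mn}}{\sqrt m+\sqrt n}=n^{1/2+o(1)}.
\]
The nonnegative rank $\rp(Z)$ is the least $r$ such that $Z=WH$ with $W\in\R_{\ge0}^{m\times r}$ and $H\in\R_{\ge0}^{r\times n}$. It is $\infty$ if $Z$ has a negative entry. Our question is how $\rp(X_k)$ grows with $k$.

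We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\one$ for the all-ones vector. Throughout, $\varepsilon\in(0,1)$ is fixed and constants may depend on $\gamma$ and $\nu_0$. We use the following standard facts.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$. If two sets are at distance $x$, the product of their standard Gaussian measures is at most $e^{-x^2/4}$ \cite{ledoux}.
\item[(F2)] For $N\ge d$, all singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$ \cite{ds}.
\item[(F3)] Let $K$ be a linear image of a polyhedron with $r$ inequalities. If $x_i\in K$ and the affine functions $f_j$ are nonnegative on $K$, then the matrix $(f_j(x_i))$ has nonnegative rank at most $r+1$. This follows from Farkas' lemma \cite{yan}.
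\end{itemize}

We prove our results for a more general random matrix. Let $1\le d=o(n)$, and set
\[
k=d+1,\qquad \ell=\log(n/d).
\]
Let $g_1,\dots,g_m,g'_1,\dots,g'_n$ be independent standard Gaussian vectors in $\R^d$, and let $\kappa=\kappa(n)>0$ be deterministic. We call $Z$ a \emph{Gaussian low-rank matrix of contrast $\kappa$} if
\begin{equation}\label{eq:model}
Z_{ij}=1+\frac\kappa d\ip{p_i}{q_j},\qquad p_i=\alpha_i(Tg_i+b),\qquad q_j=\beta_j(T'g'_j+b'),
\end{equation}
where, whp,
\begin{equation}\label{eq:adm}
\begin{gathered}
\max_i|\alpha_i-1|+\max_j|\beta_j-1|+|b|+|b'|=o(1),\\
\|T-I\|+\|T'-I\|=O\big(\sqrt{(d+\log n)/n}\big).
\end{gathered}
\end{equation}
These perturbations may depend on the Gaussian vectors in any way. The basic example is $p_i=g_i$, $q_j=g'_j$. The truncated SVD is another.

\begin{lemma}\label{lem:couple}
Let $2\le k=o(n/\log n)$. Whp $u_1$ and $v_1$ can be taken positive. The matrix $Z_{ij}=(X_k)_{ij}/(s_1u_1(i)v_1(j))$ is a Gaussian low-rank matrix of contrast $\kappa=d/k_c$, and whp $\max_{i,j}|Z_{ij}-1|=o(1)$.
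\end{lemma}

\begin{proof}
Take $\sigma=1$. Then $X=\theta\ee\ff^T+G$, where $\ee=\one/\sqrt m$, $\ff=\one/\sqrt n$, $\theta=\nu\sqrt{mn}$ and $G$ is standard Gaussian. Put $\bar s=\sqrt m+\sqrt n$, so that $k_c=\theta/\bar s$.

By eigenvalue rigidity \cite[Theorem 2.10]{bekyy}, whp the $a$th singular value of $G$ is $\bar s(1+O((a/n)^{2/3}+n^{-0.6}))$ for all $a\le m/2$. Weyl's inequalities for a rank-one perturbation give
\[
s_1=(1+o(1))\theta,\qquad s_a=\bar s\big(1+O(\sqrt{d/n})\big)\quad(2\le a\le k).
\]

The singular values of $X$ are almost surely distinct. Fix the sign of $(u_1,v_1)$ by $\ip{u_1}{\ee}>0$, and choose the signs of the other pairs by fair coins. The law of the SVD is then invariant under $(u_a,v_a)_a\mapsto(Ou_a,O'v_a)_a$ for all orthogonal $O,O'$ with $O\ee=\ee$ and $O'\ff=\ff$. By concentration on the sphere, a random vector $y\in\R^m$ whose law is invariant under all such $O$ satisfies
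\begin{equation}\label{eq:flat}
\|y\|_\infty\le C|y|\sqrt{\log n/n}\quad\text{with probability at least }1-n^{-2}.
\end{equation}
Since $s_1u_1=\theta\ip{\ff}{v_1}\ee+Gv_1$, the component of $u_1$ orthogonal to $\ee$ has norm $O(1/k_c)$. Applying \eqref{eq:flat} to it gives $\sqrt m\,u_1(i)=1+o(1)$ uniformly in $i$. Also $\ip{v_1}{\ff}>0$, because $u_1^TXv_1>\|G\|$. The same argument then gives $\sqrt n\,v_1(j)=1+o(1)$.

Let $U=(u_2,\dots,u_k)$ and $V=(v_2,\dots,v_k)$, with rows $U_i,V_j\in\R^d$. The vector $z=U^T\ee$ has $|z|^2\le1-\ip{u_1}{\ee}^2=O(k_c^{-2})$. Write
\begin{equation}\label{eq:frame}
U=\ee z^T+\bar U(I-zz^T)^{1/2},
\end{equation}
where $\bar U$ is an orthonormal $d$-frame in $\ee^\perp$. Define $\bar V$ likewise. By invariance, $\bar U$ and $\bar V$ are independent uniform frames. Independently draw $\xi\sim N(0,I_d)$ and a $d\times d$ Wishart matrix $S$ with $m-1$ degrees of freedom. By the polar decomposition,
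\begin{equation}\label{eq:gauss}
\Gamma=\bar US^{1/2}+\ee\xi^T
\end{equation}
is a standard Gaussian matrix. Call its rows $g_i$, and obtain $g'_j$ from $\bar V$ with fresh draws.

Put $\Lambda=\diag(s_a/\bar s)_{2\le a\le k}^{1/2}$ and $p_i=\sqrt{\theta/s_1}\,\Lambda U_i/u_1(i)$, and define $q_j$ likewise. Then $Z_{ij}=1+\ip{p_i}{q_j}/k_c$. By \eqref{eq:frame} and \eqref{eq:gauss}, $p_i$ has the form \eqref{eq:model} with
\[
\alpha_i=\frac{\sqrt{\theta/s_1}}{\sqrt m\,u_1(i)},\qquad T=\Lambda(I-zz^T)^{1/2}(S/m)^{-1/2},\qquad b=\Lambda z-\frac{T\xi}{\sqrt m}.
\]
The estimates above and (F2) give \eqref{eq:adm}.

Finally, column $j$ of $X_k-X_1$ has norm at most $s_2|V_j|=O(|q_j|)=O(\sqrt{d+\log n})$. By \eqref{eq:flat}, whp all entries of $X_k-X_1$ are $o(1)$. All entries of $X_1$ are $(1+o(1))\nu$, which proves the last claim.
\end{proof}

In Lemma~\ref{lem:width} and Theorems~\ref{thm:exact}--\ref{thm:full}, $Z$ is any Gaussian low-rank matrix of contrast $\kappa$. We first record how far its points extend in every direction.

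\begin{lemma}\label{lem:width}
For each fixed $\delta\in(0,1)$, whp
\[
\min_i\ip{p_i}{x}\le-(1-\delta)\sqrt{2\ell}\,|x|\qquad\text{for all }x\in\R^d,
\]
and the same holds for the $q_j$. In particular, the matrices with rows $(1,p_i)$ and $(1,q_j)$ have rank $k$, and so does $Z$.
\end{lemma}

\begin{proof}
Half-spaces have VC dimension $k$. By the $\varepsilon$-net theorem \cite{behw}, if $\pi m\ge8$, then $m$ independent points miss some half-space of measure at least $\pi$ with probability at most $2(2em/k)^k2^{-\pi m/2}$. A half-space at distance $\sqrt{2(1-\delta)\ell}$ from the origin has Gaussian measure $\pi=e^{-(1-\delta+o(1))\ell}$. Thus $\pi m=de^{(\delta+o(1))\ell}\gg d\ell$, and whp every such half-space contains some $g_i$.

Now use $\ip{p_i}{x}=\alpha_i(\ip{g_i}{T^Tx}+\ip bx)$, together with \eqref{eq:adm} and $\sqrt{1-\delta}>1-\delta$. For $x\ne0$ the numbers $\ip{p_i}{x}$ therefore take both signs. They are not constant in $i$, which gives the rank statement.
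\end{proof}

The first transition decides whether the nonnegative rank equals the rank.

\begin{theorem}\label{thm:exact}
(i) If $\kappa\ge(1+\varepsilon)/(2\ell)$, then whp $\rp(Z)>k$.

(ii) If $\kappa\le(1-\varepsilon)/(2\ell)$ and $\log^{10}n\le d\le\sqrt n$, then whp $\rp(Z)=k$.
\end{theorem}

\begin{proof}
(i) Suppose $Z=\sum_{a=1}^kw_ah_a^T$ with $w_a,h_a\ge0$. Since $Z$ has rank $k$, the $w_a$ lie in its column space and the $h_a$ in its row space. Hence
\[
w_a(i)=c_a+\ip{p_i}{x_a},\qquad h_a(j)=c'_a+\ip{q_j}{y_a}
\]
for some scalars $c_a,c'_a$ and vectors $x_a,y_a$. Comparing coefficients with \eqref{eq:model} gives $\sum_ac_ac'_a=1$ and $\sum_ax_ay_a^T=(\kappa/d)I$. By Lemma~\ref{lem:width}, nonnegativity forces $c_a\ge(1-\delta)\sqrt{2\ell}\,|x_a|$ and $c'_a\ge(1-\delta)\sqrt{2\ell}\,|y_a|$. Taking the trace,
\[
\kappa=\sum_a\ip{x_a}{y_a}\le\frac1{2\ell(1-\delta)^2},
\]
which is false for small $\delta$.

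(ii) Identify $\R^d$ isometrically with $\mathcal V=\one^\perp\subset\R^k$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Coordinates now refer to $\R^k$. Put $t=\sqrt{d/(k\kappa)}$. For every invertible map $M$ of $\mathcal V$,
\begin{equation}\label{eq:simplex}
Z_{ij}=\frac1k\Big\langle\one+\frac{Mp_i}t,\ \one+\frac{M^{-T}q_j}t\Big\rangle .
\end{equation}
Let $\tau=\sqrt{(2+\varepsilon)\ell}$. Since $t^2\ge(2+2\varepsilon-o(1))\ell$, it suffices to find $M$ for which all coordinates of $Mp_i$ and $M^{-T}q_j$ are at least $-(1+o(1))\tau$.

\emph{Step 1: the correction.} Let $\phi(x)=(-\tau\one-x)_+$, the coordinatewise positive part, so that $x+\phi(x)\ge-\tau\one$. Put $\pi=e^{-\tau^2/2}$ and $\delta_0=n\pi/d\le n^{-\varepsilon/4}$. The coordinates of a standard Gaussian $g\in\mathcal V$ have variance at most one. Gaussian integration by parts gives
\[
\E|\phi(g)|^2\le\E|\ip{\phi(g)}g|\le k\pi\le2\delta_0.
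\]
Call $x$ \emph{regular} if $\big||x|^2/d-1\big|\le\log^{-2}n$ and $|\phi(x)|\le\log n$. Both $|x|$ and $|\phi(x)|$ are $1$-Lipschitz, so by (F1) all $g_i$ and $g'_j$ are regular whp. Set $\psi(x)=\Pi\phi(x)$ for regular $x$, and $\psi(x)=0$ otherwise. Define
\begin{equation}\label{eq:M}
D=\frac1d\sum_i\psi(g_i)g_i^T,\qquad D'=\frac1d\sum_j\psi(g'_j)g_j'^T,\qquad M=(I+D')^{-T}(I+D).
\end{equation}

\emph{Step 2: the correction is small.} The summand $Y=\psi(g)g^T/d$ has norm at most $2\log n/\sqrt d$. The maps $\E Y$, $\E YY^T$ and $\E Y^TY$ commute with all permutations of coordinates, so each is a multiple of the identity on $\mathcal V$. Their traces are at most $4\pi$ in absolute value. Hence each has norm at most $4\pi/d=4\delta_0/n$.

We use the matrix Bernstein inequality \cite{tropp}. For independent centered matrices $Y_i$ of size at most $n$ and norm at most $R$, it gives $\|\sum Y_i\|=O(\sqrt{v\log n}+R\log n)$ whp, where $v$ bounds $\|\sum\E Y_iY_i^T\|$ and $\|\sum\E Y_i^TY_i\|$. Therefore, whp,
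\[
\|D\|+\|D'\|=O\big(\delta_0+\sqrt{\delta_0\log n}+\log^2n/\sqrt d\big)=O(\log^{-3}n).
\]
The same bound holds for every $D^{(i)}=D-\psi(g_i)g_i^T/d$.

\emph{Step 3: the two corrections do not interfere.} Let $A,B$ be maps of $\mathcal V$ that are independent of $g_1,\dots,g_m$ and are whp within $O(\log^{-3}n)$ of $I$. Then
\[
A(I+D)Bg_i=g_i+R_ig_i+\frac{\ip{g_i}{Bg_i}}dA\psi(g_i),\qquad R_i=A(I+D^{(i)})B-I.
\]
The map $R_i$ is independent of $g_i$. A Gaussian tail bound and a union bound give, whp, $\|R_ig_i\|_\infty\le3\|R_i\|\sqrt{\log n}=o(1)$ for all $i$. By regularity, the last term is within $O(1/\log n)$ of $\psi(g_i)$, and $\|\psi(g_i)-\phi(g_i)\|_\infty\le\log n/\sqrt k$. Thus all coordinates of $A(I+D)Bg_i$ are at least $-\tau-o(1)$.

Taking $A=(I+D')^{-T}$ and $B=I$ bounds $Mg_i$. Next, $M^{-T}=(I+D')(I+D)^{-T}$. The same argument for the $g'_j$, with $A=I$ and $B=(I+D)^{-T}$, bounds $M^{-T}g'_j$. Finally,
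\[
Mp_i=\alpha_i\big(Mg_i+M(T-I)g_i+Mb\big),
\]
and the last two terms have norm $O(d/\sqrt n)+o(1)=o(\tau)$. The same holds for $M^{-T}q_j$, which completes the proof.
\end{proof}

Past the first transition, a constant multiple of $k$ factors suffices until the contrast reaches $1$. At that point the nonnegative rank jumps. The reason is that a factorization extends from the sample points to two sets in $\R^d$. When $\kappa>1$, one of these sets must have exponentially small measure, so it can contain its sample only if it was fitted to that sample.

\begin{theorem}\label{thm:jump}
Suppose $d/\log n\to\infty$.

(i) If $\kappa\le1-\varepsilon$, then whp $\rp(Z)\le Ck\log(3/\varepsilon)$.

(ii) If $\kappa\ge1+\varepsilon$, then whp $\rp(Z)\ge c_\varepsilon\sqrt{dn/\log n}$.
\end{theorem}

\begin{proof}
Put $x_i=\sqrt{\kappa/d}\,p_i$ and $y_j=\sqrt{\kappa/d}\,q_j$. Then $Z_{ij}=1+\ip{x_i}{y_j}$, and whp all these vectors have squared norm $(1+o(1))\kappa$.

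(i) Let $\delta=\varepsilon/3$ and let $\mathbb B$ be the unit ball of $\R^d$. By \cite{btn}, there is a polytope $K$ with $\mathbb B\subseteq K\subseteq(1+\delta)\mathbb B$ that is a linear image of a polyhedron with $O(d\log(1/\delta))$ inequalities. Whp $|x_i|,|y_j|\le1-\delta$. Then $x_i\in K$, and each function $1+\ip{\cdot}{y_j}$ is nonnegative on $K$. Apply (F3).

(ii) A convex combination with $\one\one^T$ lowers the contrast and raises the nonnegative rank by at most one. We may therefore assume $\kappa=1+\varepsilon$. Let $r=\lfloor c\sqrt{dn/\log n}\rfloor$ for a small constant $c$. We show that whp $\rp(Z)>r$. By Lemma~\ref{lem:width} we may assume $r\ge k$. Put $N=k+r\le2r$.

For an orthogonal projection $P$ of $\R^N$, define two compact subsets of $\{x\in\R^d:|x|^2\ge1+\varepsilon/2\}$:
\begin{itemize}
\item $x\in\mathcal S_P$ if some $a=(1,x,w)$ with $w\in\R^r_{\ge0}$ has $|a|\le n$ and $|(I-P)a|\le n^{-2}$;
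\item $y\in\mathcal S'_P$ if some $a'=(1,y,-h)$ with $h\in\R^r_{\ge0}$ has $|a'|\le n$ and $|Pa'|\le n^{-2}$.
\end{itemize}
For such vectors,
\[
1+\ip xy\ \ge\ \ip a{a'}=\ip{(I-P)a}{a'}+\ip a{Pa'}\ \ge\ -2/n,
\]
so $|x+y|^2\ge\varepsilon-4/n$. Let $\rho=\sqrt\varepsilon/4$. For large $n$, the $\rho$-neighborhoods of $\mathcal S_P$ and $-\mathcal S'_P$ are at distance at least $\rho$. By (F1), the product of their measures under $N(0,(\kappa/d)I)$ is at most $e^{-\varepsilon d/128}$.

Let $\mathcal E_P$ be the event that every $\sqrt{\kappa/d}\,g_i$ is within $\rho$ of $\mathcal S_P$ and every $\sqrt{\kappa/d}\,g'_j$ is within $\rho$ of $\mathcal S'_P$. By independence and symmetry, $\mathcal E_P$ has probability at most $e^{-\varepsilon dm/128}$. By the volume bound, the set of orthogonal projections contains an $n^{-3}$-net in operator norm of size at most
\[
(3n^3)^{N^2}\le\exp(16c^2dn).
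\]
If $c$ is small, then whp $\mathcal E_P$ fails for every $P$ in this net.

Suppose now that $Z=WH$ with $r$ nonnegative terms. Rescale each term so that its two vectors have the same largest entry. Since $Z_{ij}\le4$, all entries of $W$ and $H$ are then at most $2$. With $W_i$ the rows of $W$ and $H_j$ the columns of $H$, the vectors
\[
a_i=(1,x_i,W_i),\qquad a'_j=(1,y_j,-H_j)
\]
have norm at most $n$ and satisfy $\ip{a_i}{a'_j}=0$ for all $i,j$. Choose $P$ in the net within $n^{-3}$ of the projection onto the span of the $a_i$. Then all $x_i\in\mathcal S_P$ and all $y_j\in\mathcal S'_P$. By \eqref{eq:adm}, whp $x_i$ and $y_j$ are uniformly within $o(1)$ of $\sqrt{\kappa/d}\,g_i$ and $\sqrt{\kappa/d}\,g'_j$. So $\mathcal E_P$ holds, a contradiction.
\end{proof}

This argument compares $r^2$ parameters with $dn$ random numbers, so it cannot pass $\sqrt{dn}$. To go further we replace a factorization by a much shorter description. The next lemma is deterministic.

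\begin{lemma}\label{lem:round}
Let $Y\in[0,3]^{m\times n}$ with $m\le n$ and $\rp(Y)\le r\le n$. Let $0<\eta<1$ and $t\ge\log n$. There are nonnegative integer matrices $A$ and $B$, with $m$ and $n$ rows respectively, each with $r+\lfloor\eta n\rfloor$ columns and entry sum at most $10tn$, such that
\[
|x^TYy|\le\frac{Cn}{\eta t}\,|x|\,|y|\qquad\text{whenever }A^Tx=0\text{ and }B^Ty=0.
\]
\end{lemma}

\begin{proof}
Write $Y$ as a sum of at most $r$ nonzero nonnegative rank-one terms. Their entry sums total at most $3n^2$. Split a term of entry sum $\omega$ into $\lceil\eta\omega/(3n)\rceil$ equal terms. This adds at most $\eta n$ terms. After rescaling,
\[
Y=\sum_aw_ah_a^T,\qquad \|w_a\|_1=\|h_a\|_1=c_a,\qquad 0<c_a^2\le3n/\eta.
\]
Obtain $A_{ia}$ by rounding $tw_a(i)/c_a$ to a neighboring integer, independently and without bias. The errors $E_{ia}=w_a(i)-(c_a/t)A_{ia}$ are independent and centered, with
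\[
|E_{ia}|\le c_a/t,\qquad \E E_{ia}^2\le c_aw_a(i)/t.
\]
The variances in column $a$ sum to at most $c_a^2/t\le3n/(\eta t)$. Those in row $i$ sum to at most
\[
\frac1t\sum_ac_aw_a(i)=\frac1t\sum_jY_{ij}\le\frac{3n}t.
\]

We apply the bound of Bandeira and van Handel \cite{bvh}. Suppose that a matrix of size $O(n)$ has independent centered entries bounded by $R$, and that the variances in each row and each column sum to at most $v$. Then its expected norm is $O(\sqrt v+R\sqrt{\log n})$. Since $t\ge\log n$, we get $\E\|E\|=O(\sqrt{n/(\eta t)})$. The expected entry sum of $A$ is at most $2tn$.

Construct $B$ and its error matrix $F$ from the $h_a$ in the same way. By Markov's inequality, there is an outcome in which the two norms and the two entry sums are each at most five times their expectations. Pad $A$ and $B$ with zero columns if needed. If $A^Tx=0$ and $B^Ty=0$, then $x^TYy=x^TEF^Ty$, and the bound follows.
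\end{proof}

Subspaces with so short a description cannot absorb the Gaussian part of $Z$. This forces the nonnegative rank close to its largest finite value $m$.

\begin{theorem}\label{thm:full}
There is a constant $C_\varepsilon$ with the following property. Suppose that $d/\log^2n\to\infty$, that $\kappa\ge C_\varepsilon\ell$, and that whp all entries of $Z$ lie in $[0,2]$. Then whp $\rp(Z)>(1-\varepsilon)m$.
\end{theorem}

\begin{proof}
Let $\Gamma$ and $\Gamma'$ have rows $g_i$ and $g'_j$. Whp the matrix $Y_{ij}=Z_{ij}/(\alpha_i\beta_j)$ has entries in $[0,3]$ and the same nonnegative rank as $Z$. By \eqref{eq:model},
\begin{equation}\label{eq:rank3}
Y=\frac\kappa d\,\Gamma T^TT'\Gamma'^T+(\text{a matrix of rank at most }3).
\end{equation}
Put $r=\lfloor(1-\varepsilon)m\rfloor$, $\eta=\varepsilon\gamma/4$, $N=\lfloor\varepsilon m/2\rfloor$ and $t=cd/\ell$, where $c=c(\varepsilon)$ is small. For large $n$ we have $t\ge\log n$ and $r+\eta n\le m-N$.

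Let $\mathcal F$ be the set of all pairs $(A,B)$ of nonnegative integer matrices with the sizes and entry sums allowed in Lemma~\ref{lem:round}. With $L=\lfloor10tn\rfloor$ and $n$ large,
\[
|\mathcal F|\le\binom{n^2+L}{L}^2\le\exp\big(20tn\log(n/t)\big)\le\exp(40cdn).
\]
For each pair, fix matrices $Q_A$ and $Q_B$ with $N$ orthonormal columns in $\ker A^T$ and $\ker B^T$. Then $Q_A^T\Gamma$ and $Q_B^T\Gamma'$ are $N\times d$ standard Gaussian matrices.

For such a matrix $G$, consider
\[
f(G)=\Big(\sum_{a=1}^d\big(\tfrac12\sqrt N-s_a(G)\big)_+^2\Big)^{1/2}.
\]
The vector of singular values is $1$-Lipschitz in the Frobenius norm, hence so is $f$. Its median is zero by (F2), since $d=o(N)$. If more than $d/4$ singular values are below $\sqrt N/4$, then $f(G)\ge\sqrt{dN}/8$. By (F1) this has probability at most $e^{-dN/128}$. Choose $c$ so that $40cn\le N/256$ for large $n$. Then whp, simultaneously for all pairs in $\mathcal F$, both $Q_A^T\Gamma$ and $Q_B^T\Gamma'$ have at least $3d/4$ singular values of size at least $\sqrt N/4$.

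Two subspaces of $\R^d$ of dimension at least $3d/4$ meet in dimension at least $d/2$. Also the least singular value of $T^TT'$ is at least $1/2$. Therefore $(Q_A^T\Gamma)T^TT'(Q_B^T\Gamma')^T$ has at least $d/2$ singular values of size at least $N/32$. As $d/2>3$, \eqref{eq:rank3} gives
\[
\|Q_A^TYQ_B\|\ge\frac{\kappa N}{32d}\qquad\text{for all }(A,B)\in\mathcal F.
\]
If $\rp(Y)\le r$, then Lemma~\ref{lem:round} supplies a pair in $\mathcal F$ with $\|Q_A^TYQ_B\|\le Cn\ell/(\eta cd)$. The two bounds are incompatible when $C_\varepsilon$ is large.
\end{proof}

We can now return to the data matrix and prove the main result.

\begin{theorem}\label{thm:main}
Let $k=k(n)=o(n/\log n)$. Whp $X_k$ is entrywise positive, it is the product of a globally optimal pair of rank-$k$ semi-NMF factors of $X$, and the following hold.
\begin{itemize}
\item[(a)] If $k\le(1-\varepsilon)k_c/\log n$, then $\rp(X_k)=k$. The optimal Frobenius errors of rank-$k$ NMF, semi-NMF and unconstrained approximation are equal.
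\item[(b)] If $k\ge(1+\varepsilon)k_c/\log n$, then $\rp(X_k)>k$. The optimal NMF error is strictly larger than the other two.
\item[(c)] If $k\le(1-\varepsilon)k_c$, then $\rp(X_k)\le Ck\log(3/\varepsilon)$.
\item[(d)] If $k\ge(1+\varepsilon)k_c$, then $\rp(X_k)\ge c_\varepsilon\sqrt{kn/\log n}\ge n^{3/4-o(1)}$.
\item[(e)] If $k\ge C_\varepsilon k_c\log n$, then $(1-\varepsilon)m\le\rp(X_k)\le m$.
\end{itemize}
\end{theorem}

\begin{proof}
Positivity of $u_1$, $v_1$ and $X_k$ is given by Lemma~\ref{lem:couple}, and this settles $k=1$. The row space of $X_k$ contains $v_1>0$, so $X_k$ has an exact semi-NMF with $k$ terms \cite[Theorem 2]{gk}. It is optimal by the Eckart--Young theorem.

Positive scalings of rows and columns preserve nonnegative rank. Hence $\rp(X_k)=\rp(Z)$ for the matrix $Z$ of Lemma~\ref{lem:couple}, whose contrast is $d/k_c$. If $d<\log^{10}n$, then \eqref{eq:simplex} with $M=I$ is already nonnegative, because $t^2=k_c/k$ exceeds all $|p_i|^2$ and $|q_j|^2$. So assume $d\ge\log^{10}n$.

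The quantity $2\kappa\ell=2d\log(n/d)/k_c$ increases with $d$ for $d\le n/e$. At $d=(1\pm\varepsilon)k_c/\log n+O(1)$ it equals $1\pm\varepsilon+o(1)$. Also $k_c/\log n\le\sqrt n$. Theorem~\ref{thm:exact} now gives the rank statements in (a) and (b). The matrices of nonnegative rank at most $k$ form a closed set, so the NMF optimum is attained. Since $X_k$ is almost surely the unique best approximation of rank $k$, the error statements follow. Parts (c) and (d) follow from Theorem~\ref{thm:jump}, and (e) from Theorem~\ref{thm:full}, after adjusting constants.
\end{proof}

\section{Algorithm}

The proof of Theorem~\ref{thm:main}(a) is constructive, and Algorithm~\ref{alg} collects its steps. It does not use $\mu$ or $\sigma$. After the truncated SVD, it takes $O(nk^2)$ arithmetic operations and Gaussian samples.

Whenever its steps are defined, the output satisfies $WH=X_k$. Thus, on any input, nonnegativity of the output certifies that it is a globally optimal NMF. In the Gaussian model, the vectors $x_i,y_j$ below are $p_i/t,q_j/t$ from \eqref{eq:simplex}. Theorem~\ref{thm:exact}(ii), applied with $\varepsilon/2$, shows that the algorithm succeeds whp in the range of Theorem~\ref{thm:main}(a). In the range of part (b), no nonnegative factorization of $X_k$ with $k$ terms exists.

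\begin{algorithm}[htbp]
\caption{converting the truncated SVD into an optimal NMF}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $X\in\R^{m\times n}$, a rank $k\ge2$, a margin $\varepsilon$
\STATE Compute $(s_a,u_a,v_a)_{a\le k}$ with $\one^Tu_1>0$ and random signs for the other pairs
\STATE Set $d=k-1$ and identify $\R^d$ isometrically with $\one^\perp\subset\R^k$
\STATE Set $x_i=\big(\sqrt{ks_a/s_1}\,u_a(i)/u_1(i)\big)_{a=2}^k$ and $y_j=\big(\sqrt{ks_a/s_1}\,v_a(j)/v_1(j)\big)_{a=2}^k$
\IF{$d<\log^{10}n$}
\STATE Set $M=I$
\ELSE
\STATE Form $g_i$ and $g'_j$ by \eqref{eq:frame} and \eqref{eq:gauss}
\STATE Form $M$ by \eqref{eq:M}, with $\tau^2=(2+\varepsilon/2)\log(n/d)$
\ENDIF
\STATE Let row $i$ of $W$ be $u_1(i)(\one+Mx_i)^T$
\STATE Let column $j$ of $H$ be $(s_1/k)\,v_1(j)(\one+M^{-T}y_j)$
\STATE \textbf{Output:} $(W,H)$ if both are nonnegative; otherwise report failure
\end{algorithmic}
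\end{algorithm}

\section{Examples}

The examples in this section follow from the theorems; we report no simulations. For square data, $k_c=\nu\sqrt n/2$. Table~\ref{tab} compares the number of terms that semi-NMF and NMF need to represent the same matrix $X_k$.

\begin{table}[htbp]
\centering
\caption{Terms needed to represent $X_k$, for $m=n$, fixed $\nu$ and a constant $c>0$}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Rank $k$ & Semi-NMF & NMF\\
\hline
$c\sqrt n/\log n$, \ $c<\nu/2$ & $k$ & $k$\\
$c\sqrt n/\log n$, \ $c>\nu/2$ & $k$ & more than $k$, but $O(k)$\\
$c\sqrt n$, \ $c<\nu/2$ & $k$ & $\Theta(\sqrt n)$\\
$c\sqrt n$, \ $c>\nu/2$ & $k$ & $\Omega(n^{3/4}/\sqrt{\log n})$\\
$\sqrt n\log n\ll k\ll n/\log n$ & $k$ & $(1-o(1))n$\\
\hline
\end{tabular}
\end{table}

At small rank the same phenomenon gives an extreme separation. Recall that the extension complexity of a polytope is the least number of facets of a polytope that projects onto it. It is at most the number of vertices.

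\begin{corollary}\label{cor}
For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold whenever $C\log^3n\le d=o(n)$.

(i) For large $n$, there is an $n\times n$ matrix with entries in $[1/2,3/2]$, rank $d+1$ and nonnegative rank at least $(1-\varepsilon)n$.

(ii) The convex hull of $n$ independent uniform points on the unit sphere of $\R^d$ has extension complexity at least $(1-\varepsilon)n$ whp.
\end{corollary}

\begin{proof}
In \eqref{eq:model} take $m=n$, $p_i=\sqrt d\,g_i/|g_i|$, $q_j=g'_j$ and $\kappa=C_{\varepsilon/2}\log n$, with the constant of Theorem~\ref{thm:full}. Condition \eqref{eq:adm} holds. Whp $|\ip{p_i}{q_j}|\le3\sqrt{d\log n}$ for all $i,j$, so $|Z_{ij}-1|\le1/2$ if $C$ is large. Lemma~\ref{lem:width} and Theorem~\ref{thm:full} show that $Z$ has rank $d+1$ and nonnegative rank greater than $(1-\varepsilon/2)n$. This proves (i). The functions $1+(\kappa/d)\ip{\cdot}{q_j}$ are nonnegative on the convex hull of the $p_i$, so (F3) gives (ii).
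\end{proof}

\section{Conclusion}

For Gaussian data with positive mean, the analytic semi-NMF solution can be turned into a globally optimal NMF far beyond rank two. Its behavior is governed by the contrast $\kappa\sim(s_2+\dots+s_k)/s_1$. No extra factor is needed up to $\kappa=1/\log n$, and a constant multiple of $k$ suffices up to $\kappa=1$. Both thresholds are sharp. When $\kappa\gg\log n$, an exact nonnegative representation needs asymptotically as many terms as the matrix has rows.

Two questions remain open. For $1<\kappa=O(\log n)$ we locate the nonnegative rank only between $n^{3/4-o(1)}$ and $m$, and we do not know whether it becomes linear in $n$ immediately after $\kappa=1$. Our reduction from the SVD also uses rotational invariance. Extending the thresholds to uniform, Bernoulli or Poisson entries would require a substitute for Lemma~\ref{lem:couple}.

\end{document}
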